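\documentclass[letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tr}{^{\top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gammab}{\gamma_{\sf bw}}
\newcommand{\Hb}{H_{\sf bw}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Classifying Uncertainty Sets via the Blackwell Discount Factor:\\
Exponential, Doubly Exponential and Non-Elementary Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

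\begin{document}
\maketitle

\begin{abstract}
We determine how close to $1$ the discount factor $\gamma$ must be for a discounted robust Markov decision process with $n$ states to return a Blackwell- or average-optimal policy. Bounds that need no assumption on the chain structure were known only for polyhedral uncertainty. We classify all convex semialgebraic uncertainty sets. The required horizon $1/(1-\gamma)$ is $2^{\Theta(n)}$ for polytopes and $2^{2^{\Theta(n)}}$ for {\em every} other set. If a fixed loss $\epsilon$ in average reward is allowed, the same two growth rates occur, but the dividing line becomes a condition on how the set meets the faces of the simplex. Kullback--Leibler balls lie beyond this scale. For every positive radius, their horizon can be a {\em tower of exponentials} of height linear in $n$, even for unichain instances with two policies. Yet a discount factor with polynomially many bits always gives an $\epsilon$-average-optimal policy, and the normalized discounted values converge at the sharp rate $(1-\gamma)\log\frac{1}{1-\gamma}$.
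\end{abstract}

\section{Introduction}
Robust Markov decision processes (RMDPs) model sequential decisions when the transition probabilities are only known to lie in an {\em uncertainty set} \citep{iyengar,nilim}. Many sets that come from statistics, such as ellipsoids and $\chi^2$ or Kullback--Leibler (KL) balls, are curved.

Most algorithms for RMDPs optimize a discounted return. \citet{gcp} showed how to reuse them for average and Blackwell optimality: above a threshold $\gammab<1$, the {\em Blackwell discount factor}, every discounted optimal policy is optimal for both criteria. For polyhedral sets with rational data they proved that $\log\frac{1}{1-\gammab}$ is polynomially bounded, so that this reduction has polynomial size. They asked what happens for non-polyhedral sets, and for approximate optimality.

The qualitative side of these questions was settled by \citet{gcpv}. Blackwell-optimal policies exist for all definable sets, and normalized discounted values always converge to average rewards. These arguments give no bound on $\gammab$ and no rate. It has therefore remained unknown whether the reduction can be carried out for any curved set.

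Our {\bf main contributions} answer this question; see Table~\ref{tab}.

{\em Exact optimality.} Among convex semialgebraic sets, the reduction has polynomial size if and only if the set is a polytope. Every other set forces a doubly exponential horizon, and a doubly exponential horizon always suffices (Theorem~\ref{th:exact}).

{\em Approximate optimality.} We introduce a geometric condition, {\em regularity}, which holds for the usual distance and divergence balls. For regular semialgebraic sets, a horizon of $2^{O(n)}\epsilon^{-O(1)}$ gives $\epsilon$-average-optimal policies, with no assumption on the Markov chains. For all other semialgebraic sets, even constant accuracy needs a doubly exponential horizon (Theorem~\ref{th:approx}).

{\em KL balls.} Here the Blackwell discount factor admits no elementary bound (Theorem~\ref{th:tower}). With $13$ states and integer rewards between $-1$ and $4$, one can have $1-\gammab<10^{-10^6}$. We also find how small the loss of a policy that is not Blackwell-optimal can be as $\gamma\to1$: the answer is an inverse tower of height $\Theta(n)$ for bounded supports (Theorem~\ref{th:sensitive}). In contrast, approximate average optimality reduces to discounted optimality with polynomially many bits (Theorem~\ref{th:klrate}).

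\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Uncertainty set & Blackwell or exact average & $\epsilon$-average\\
\midrule
Polytope & $2^{\Theta(n)}$ & $2^{\Theta(n)}$\\
Semialgebraic, regular, not a polytope & $2^{2^{\Theta(n)}}$ & $2^{\Theta(n)}$\\
Semialgebraic, not regular & $2^{2^{\Theta(n)}}$ & $2^{2^{\Theta(n)}}$\\
KL balls & at least a tower of height $\lfloor (n-5)/2\rfloor$ & $2^{O(n)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case horizon $1/(1-\gamma)$ for $n$ states, fixed $\epsilon$, and data of bounded size. The first row is known for rational polytopes.}\label{tab}
\end{table}

We now turn to {\bf related works}. The polyhedral bounds of \citet{gcp} were sharpened by \citet{ggk} and \citet{aggk}, in the setting of finite perfect-information games. Their proofs rely on finitely many value functions that are rational in $\gamma$, a structure that curved sets do not have. For curved sets, \citet{wang} and \citet{yang} reduce average to discounted rewards under structural assumptions. \citet{wangatia} give a multichain planning algorithm when a finite bias exists; Example~\ref{ex:log} shows that the bias can be infinite for KL balls. \citet{heck} give a stopping criterion for total rewards.

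Doubly exponential scales are known in concurrent stochastic games. Our Example~\ref{ex:singular} adapts the Purgatory game of \citet{hkm}, and our use of quantifier elimination follows \citet{hklmt}. Lemma~\ref{lem:potential} is a quantitative form of the end-component decomposition \citep{dealfaro}, in the spirit of error bounds obtained by facial reduction \citep{sturm,llp}. Lemma~\ref{lem:hardy} is a version of a growth bound of \citet{rosenlicht}.

\section{Preliminaries on robust MDPs}
An instance consists of a set $\X$ of $n$ states, finitely many actions at each state, rewards $r_{sa}$, and nonempty compact convex sets $\U_{sa}\subset\Delta(\X)$. A kernel $P$ selects one distribution in each $\U_{sa}$, so the uncertainty is sa-rectangular. Policies are stationary and deterministic. For a distribution $p$ and a set $C$, we write $p(C)$ for the mass of $C$, $p(\cdot|C)$ for the conditional distribution, and $\Delta(C)$ for the distributions supported in $C$. Vector inequalities are componentwise. We set
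\[\sigma_K(v)=\min_{p\in K}p\tr v .\]
This function is concave and monotone, and $\sigma_K(tv+c\one)=t\sigma_K(v)+c$ for $t\ge0$.

\paragraph{Optimality criteria.}
The worst-case discounted value $v^\pi_\gamma=\min_P v^{\pi,P}_\gamma$ is the unique solution of $v_s=r_{s\pi(s)}+\gamma\sigma_{\U_{s\pi(s)}}(v)$. A policy is {\em $\gamma$-optimal} if it maximizes this value at every state. Such a policy exists, and $\pi$ is $\gamma$-optimal if and only if \citep{iyengar}
\begin{equation}\label{eq:bellman}
v^\pi_{\gamma,s}\ge r_{sa}+\gamma\sigma_{\U_{sa}}(v^\pi_\gamma)\quad\text{for all }s,a.
\end{equation}
A policy is {\em Blackwell-optimal} if it is $\gamma$-optimal for all $\gamma$ close enough to $1$. The worst-case average reward $g^\pi=\inf_P g^{\pi,P}$ satisfies \citep{gcpv}
\begin{equation}\label{eq:limit}
g^\pi=\lim_{\gamma\to1}u^\pi_\gamma,\qquad\text{where } u^\pi_\gamma=(1-\gamma)v^\pi_\gamma .
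\end{equation}
For $\epsilon\ge0$, a policy $\pi$ is {\em $\epsilon$-average-optimal} if $g^\pi\ge g^{\pi'}-\epsilon$ for all $\pi'$.

\begin{definition}
Let $\gammab$ be the infimum of the $\gamma\in[0,1)$ such that, for all $\gamma'\in(\gamma,1)$, the $\gamma'$-optimal policies are exactly the Blackwell-optimal ones. Let $\gamma_\epsilon$ be the infimum of the $\gamma\in[0,1)$ such that, for all $\gamma'\in(\gamma,1)$, every $\gamma'$-optimal policy is $\epsilon$-average-optimal. The corresponding {\em horizons} are $\Hb=1/(1-\gammab)$ and $H_\epsilon=1/(1-\gamma_\epsilon)$.
\end{definition}

By \eqref{eq:limit}, $H_\epsilon\le H_0\le\Hb$. These numbers are finite for semialgebraic sets and for KL balls. Indeed, the set of $\gamma$ at which a policy is optimal is then definable in the real exponential field, so it is a finite union of intervals \citep{wilkie}. A rational discount factor with $1/(1-\gamma)\ge H$ needs at least $\log_2H$ bits.

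To measure the effect of one uncertainty set, we consider the instances that can be built from it.

\begin{definition}
Let $K\subset\Delta_d=\Delta(\{1,\dots,d\})$ be nonempty, compact and convex. A {\em copy} of $K$ is obtained by identifying its coordinates with $d$ distinct states. A {\em $K$-instance} has at most two actions per state and rewards in $\{-1,0,1\}$, and each $\U_{sa}$ is a deterministic transition, a fair coin between two states, or a copy of $K$. We write $\Hb(K,n)$ and $H_\epsilon(K,n)$ for the largest horizons of $K$-instances with at most $n$ states.
\end{definition}

Throughout, {\em semialgebraic} means described by a Boolean combination of polynomial inequalities with integer coefficients. In statements about $K$-instances, the implied constants depend only on $K$.

\section{Blackwell discount factor for curved sets}\label{sec:exact}
Our first result shows that the single-exponential bound characterizes polytopes, and that there is no intermediate growth rate.

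\begin{theorem}\label{th:exact}
Let $K$ be semialgebraic. If $K$ is a polytope, then $H_0(K,n)$ and $\Hb(K,n)$ are $2^{\Theta(n)}$. Otherwise, both are $2^{2^{\Theta(n)}}$.
\end{theorem}

The doubly exponential upper bound also holds when the sets are part of the input.

\begin{theorem}\label{th:qe}
Suppose that each $\U_{sa}$ is supported on at most $d\le n$ states and is described by integer polynomials of degree at most $D$, where $D\ge3$. Suppose that the coefficients and the (rational) rewards have at most $\beta$ bits. Then $\log\Hb\le\beta D^{O(nd)}$.
\end{theorem}

The proofs are in Appendix~\ref{app:exact}. The idea of the lower bound is to store a number $x>0$ as the difference between the values of two states. If $K$ is not a polytope, then $\sigma_K$ has a nonzero second derivative somewhere. A second difference of $\sigma_K$, which takes three copies of $K$, turns $x$ into a positive number below $x^2$. After $k$ repetitions, two actions differ in average reward by at most $2^{-2^k}$. A transient reward then reverses their order until the horizon exceeds $2^{2^k}$.

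\section{Approximate average optimality}\label{sec:approx}
In the instances just described, the wrong action costs very little. One may therefore hope that a small tolerance restores the reduction. This depends on the following property.

\begin{definition}\label{def:regular}
Let $\kappa\in(0,1]$. A set $K$ is {\em $\kappa$-regular} if, for all disjoint sets of coordinates $I$ and $F$, at least one of the following holds:
\begin{enumerate}[nosep,label=(\alph*)]
\item some $p\in K$ has $p(F)=0$ and $p(I)\ge\kappa$;
\item every $p\in K$ has $p(F)\ge\kappa\,p(I)$.
\end{enumerate}
It is {\em regular} if it is $\kappa$-regular for some $\kappa$.
\end{definition}

In words, if the adversary can make $F$ arbitrarily unlikely compared with $I$, then it can reach $I$ with no risk of $F$ at all.

Polytopes are regular, with $\kappa$ the least positive entry of a vertex. So are Euclidean balls and $\phi$-divergence balls whose center $q$ has full support. Indeed, if the ball misses the face $\{p(F)=0\}$, then (b) holds by compactness. If it meets this face, then it contains a point with full support in the face: the Euclidean projection of $q$ in the first case, and $q(\cdot|F^c)$, by Jensen's inequality, in the second. The ellipsoidal set $\{p\in\Delta_3: p_2^2+p_3^2\le p_3\}$ is not regular, as $I=\{2\}$ and $F=\{3\}$ show.

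\begin{theorem}\label{th:approx}
Let $K$ be semialgebraic and let $\epsilon\in(0,1)$.
\begin{enumerate}[nosep]
\item If $K$ is regular, there is $b=b(K)$ such that $\|u^\pi_\gamma-g^\pi\|_\infty\le2^{O(n)}(1-\gamma)^{1/b}$ for all $K$-instances, $\pi$ and $\gamma$. Moreover, $2^{\Omega(n)}\le H_\epsilon(K,n)\le2^{O(n)}\epsilon^{-b}$.
\item If $K$ is not regular, then $H_\epsilon(K,n)=2^{2^{\Theta(n)}}$.
\end{enumerate}
\end{theorem}

\subsection{Upper bound for regular sets}
We prove an explicit estimate that does not require semialgebraicity, since we will also apply it to KL balls.

\begin{assumption}\label{ass}
The rewards lie in $[-1,1]$ and all the sets $\U_{sa}$ are $\kappa$-regular. There are a continuous, concave, nondecreasing $\omega:[0,1]\to\R_+$ with $\omega(0)=0$, and a function $\xi:(0,1]\to(0,1]$, such that the following holds whenever $\U_{sa}\cap\Delta(C)\ne\emptyset$, $T=\X\setminus C$ and $p\in\U_{sa}$.
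\begin{enumerate}[nosep,label=(\roman*)]
\item The $\ell_1$ distance from $p$ to $\U_{sa}\cap\Delta(C)$ is at most $\omega(p(T))$.
\item If $p(T)>0$ and $\eta\in(0,1]$, some $p'\in\U_{sa}$ has $p'(T)\ge\xi(\eta)$ and $\|p'(\cdot|T)-p(\cdot|T)\|_1\le\eta$.
\end{enumerate}
\end{assumption}

This assumption concerns one uncertainty set at a time. It places no restriction on how the states are connected.

\begin{theorem}\label{th:rate}
Under Assumption~\ref{ass}, let $B=(4/\kappa)^n$ and suppose that $\lambda=(1-\gamma)/\gamma\le1/B$. Then, for every policy $\pi$ and every $\eta\in(0,1]$,
\[-B\,\omega(B\lambda)-3B^3\lambda\ \le\ u^\pi_\gamma-g^\pi\ \le\ 2B\eta+\frac{4B^3\lambda}{\xi(\eta)} .\]
\end{theorem}

The functions $\omega$ and $\xi$ are applied only once. Composing them along a path of $n$ states would give a doubly exponential bound. We outline how this is avoided; the details, and the deduction of the upper bounds in Theorem~\ref{th:approx}, are in Appendix~\ref{app:approx}.

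In the first step, we partition the states into classes within which the adversary can move freely. Regularity gives a potential function showing that, under {\em any} kernel, the expected number of changes of class is at most $B$. In the second step, we identify a candidate for $g^\pi$ as the value of a stopping problem on the classes. In the third step, we note that the discounted frequency of changes of class is at most $B\lambda$. By (i) and Jensen's inequality, the adversary gains little from them. In the last step, we use (ii) to build a kernel that solves the stopping problem approximately and in bounded expected time.

\subsection{Lower bound for all other sets}
The lower bounds in Theorem~\ref{th:approx} come from the next example.

\begin{example}\label{ex:singular}
\normalfont
Let $K$ be semialgebraic and not regular. There are then disjoint $I,F$ such that $p(F)=0$ implies $p(I)=0$ on $K$, while $p(F)/p(I)$ takes arbitrarily small values. By the {\L}ojasiewicz inequality (fact (S2) in Appendix~\ref{app:exact}), there are $b,L\ge1$ with
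\begin{equation}\label{eq:loj}
p(I)^{b+1}\le L\,p(F)\quad\text{for all }p\in K.
\end{equation}
Fix an integer $a$ with $2^a\ge6L$. The instance has stages $1,\dots,k$ and absorbing states $\top$ and $\bot$. Stage $j$ uses a copy of $K$ on $d$ private states. These lead to stage $j+1$ for coordinates in $I$, to $\top$ for coordinates in $F$, and to stage $1$ otherwise. Stage $k+1$ is the first of $a$ fair coins, each of which either moves on or returns to stage $1$. The last coin moves on to $\bot$. The reward is $-1$ at $\bot$ and $1$ at all these other states.

Fix a kernel. Let $x_j$ and $f_j$ be the masses of $I$ and $F$ at stage $j$, and let $z_j=2^{-a}x_j\cdots x_k$, with $z_{k+1}=2^{-a}$. An excursion from stage $1$ ends in $\bot$ with probability $z_1$. If $z_1>0$, it ends in $\top$ with probability $y=z_1\sum_jf_j/z_j$. For any $\eta>0$, choosing the rows in the order $j=k,\dots,1$ gives $x_j>0$ and $f_j/x_j\le\eta z_{j+1}$, so that $y\le k\eta z_1$. Hence the worst-case average reward at stage $1$ is $-1$.

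The normalized discounted value at stage $1$ is $1-2\E\gamma^\tau$, where $\tau$ is the hitting time of $\bot$. If $y\ge3z_1$ or $z_1=0$, then $\E\gamma^\tau\le1/4$. Otherwise $f_j\le3x_jz_{j+1}$ for all $j$, and \eqref{eq:loj} gives $x_j^b\le3Lz_{j+1}$. Thus
\[3Lz_j\le(3Lz_{j+1})^{1+1/b},\qquad\text{and so}\qquad z_1\le\delta:=2^{-(1+1/b)^k}.\]
Every excursion takes at least one step, so $\E\gamma^\tau\le z_1/(1-\gamma)$. For large $k$ and $1-\gamma=4\delta$, the normalized value is therefore at least $1/2$ under every kernel.

Add a state with two zero-reward actions, leading to stage $1$ and to a new absorbing state with reward $0$. The first action is $\gamma$-optimal and loses $1$ in average reward. So $H_\epsilon\ge1/(4\delta)$ with $O(k)$ states. Taking instead $k=0$ and $a$ large gives $H_\epsilon\ge2^{a-2}$ with $O(a)$ states, for every $K$.
\end{example}

\subsection{Discussion}
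If $\|u^\pi_\gamma-g^\pi\|_\infty\le\epsilon/4$ for all $\pi$ and all $\gamma\ge\gamma_0$, then a $\gamma_0$-optimal policy loses at most $\epsilon$ in normalized value at every larger discount factor. Our upper bounds therefore also give explicit thresholds for the {\bf $\epsilon$-Blackwell optimality} of \citet{gcpv}.

Our {\bf lower bounds} concern the discount factor of the given instance. They apply to every method that solves this instance with an explicitly written discount factor. They do not exclude methods that transform the instance or treat $\gamma$ symbolically.

\section{The case of KL balls}\label{sec:kl}
In a {\em KL instance}, each uncertainty set has the form $\{p:\KL(p\|q)\le\alpha\}$, where $\KL(p\|q)=\sum_ip_i\log(p_i/q_i)$. The center $q$ and the radius $\alpha>0$ may depend on $(s,a)$. A ball around a point mass is a deterministic transition. We write $\exp_k$ for the $k$-fold iterate of $\exp$.

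\begin{theorem}\label{th:tower}
Fix any $\alpha>0$. For every $k\ge1$, there is a KL instance with $2k+5$ states, two policies and all radii equal to $\alpha$, such that
\[\Hb\ge H_0\ge\exp_k(1).\]
Its rewards and nominal probabilities lie in a finite set of rationals that depends only on $\alpha$. One state is visited at least once every $k+2$ steps, under every policy and kernel.
\end{theorem}

The reason is that an adversary who is nearly indifferent between two outcomes gives exponentially small probability to a third outcome of much higher value. Choose a rational $q\in\Delta_3$ with full support and $q_1<e^{-\alpha}<q_1+q_2$. Let $K$ be the ball of radius $\alpha$ around $q$. Set $c=\alpha+\log(q_1+q_2)>0$, and choose an integer $R\ge1$ with $cR\ge1+\max\{0,\log(q_3/q_1)\}$.

\begin{lemma}\label{lem:flat}
Let $\Phi(x,y)=\sigma_K(0,x,y+1)-\sigma_K(0,x,y)$. For $0<x\le1$ and $y\ge R$,
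\[\sigma_K(0,x,y)\le x\qquad\text{and}\qquad0<\Phi(x,y)\le e^{-1/x}.\]
\end{lemma}
\begin{proof}
The first inequality holds because $q(\cdot|\{1,2\})\in K$. Let $w=(0,x,y)$ and $p^\theta_i=q_ie^{-\theta w_i}/Z$, where $Z$ normalizes. As $\theta$ goes from $0$ to $\infty$, $\KL(p^\theta\|q)$ goes from $0$ to $\log(1/q_1)>\alpha$. Fix $\theta>0$ at which it equals $\alpha$. For $p\in K$,
\begin{equation}\label{eq:gibbs}
\theta(p-p^\theta)\tr w=\KL(p\|p^\theta)+\alpha-\KL(p\|q)\ge0,
\end{equation}
so $p^\theta$ attains $\sigma_K(w)$. Hence $\Phi(x,y)\le p^\theta_3$. Likewise, $\Phi(x,y)$ is at least the third coordinate of the minimizer for $(0,x,y+1)$, which is positive. Finally,
\[\alpha=-\theta\,w\tr p^\theta-\log Z\le-\log Z\le\theta x-\log(q_1+q_2).\]
Thus $\theta\ge c/x$, and $p^\theta_3\le(q_3/q_1)e^{-cR/x}\le e^{-1/x}$.
\end{proof}

We obtain Theorem~\ref{th:tower} by applying the lemma $k$ times.

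\begin{example}\label{ex:tower}
\normalfont
The states are $o$, $t_1$, $t_2$, and $a_j,b_j$ for $0\le j\le k$.
\begin{itemize}[nosep]
\item The states $a_0,b_0,t_1,t_2$ have rewards $0,1,R+1,R+2$ and lead to $o$.
\item For $j\ge1$, $a_j$ uses a copy of $K$ on $(a_{j-1},b_{j-1},t_1)$, and $b_j$ uses a copy on $(a_{j-1},b_{j-1},t_2)$. Their rewards are $0$, except for a reward of $-1$ at $a_k$.
\item At $o$, policy $\pi_1$ earns $0$ and moves to $b_k$. Policy $\pi_2$ earns $1$ and moves to $a_k$.
\end{itemize}
Let $\gamma\in(0,1)$ and let $v$ be the value function of either policy. Starting from $o$, each reward $-1$ follows a reward $1$. So $v(o)\ge0$, and $v$ is nonnegative outside $a_k$. For $j<k$, put $x_j=v(b_j)-v(a_j)$ and $y_j=v(t_1)-v(a_j)$. Put $x_k=v(b_k)-v(a_k)-1$. Then
\[x_0=1,\qquad x_{j+1}=\gamma\,\Phi(x_j,y_j).\]
If $0<x_j\le1$ and $v(b_j)\le v(b_0)$, then $y_j\ge R$, and Lemma~\ref{lem:flat} gives $0<x_{j+1}\le e^{-1/x_j}$ and $v(b_{j+1})\le\gamma v(b_j)\le v(b_0)$. By induction, $0<x_k\le1/\exp_k(1)$.

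The advantage of the first action over the second at $o$ is
\[A=\gamma v(b_k)-1-\gamma v(a_k)=\gamma x_k-(1-\gamma).\]
It is negative when $1-\gamma=1/\exp_k(1)$. By \eqref{eq:bellman}, $\pi_2$ is then the only $\gamma$-optimal policy.

It remains to show that $\pi_2$ is not average-optimal. Take $v=v^{\pi_2}_\gamma$. For $j<k$ we have $v(a_j)\ge\gamma^{j+1}v(o)$ and $(1-\gamma)v(o)\le R+2$, so $y_j\le(j+1)(R+2)$. Since $\Phi$ is continuous and positive, induction shows that each $x_j$ stays bounded away from $0$ as $\gamma\to1$. Hence $A\ge A_0$ for some constant $A_0>0$ and all $\gamma$ near $1$. For every kernel $P$ we then have $r_{\pi_1}+\gamma P_{\pi_1}v\ge v+A_0\one_{\{o\}}$, and therefore
\[v^{\pi_1,P}_\gamma(o)\ge v(o)+A_0/(1-\gamma^{k+2}).\]
By \eqref{eq:limit}, $g^{\pi_1}(o)\ge g^{\pi_2}(o)+A_0/(k+2)$. This proves Theorem~\ref{th:tower}.
\end{example}

For $\alpha=1$ one may take $q$ uniform and $R=2$. With $k=4$ this gives $13$ states and $\Hb\ge\exp_4(1)>10^{10^6}$.

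\paragraph{Sensitive optimality.}
In a finite MDP, a policy whose normalized loss is $o((1-\gamma)^{n+1})$ is Blackwell-optimal \citep{veinott}. For KL instances no power of $1-\gamma$ suffices. The correct scale is a tower, whose height we determine up to a constant factor for bounded supports.

\begin{theorem}\label{th:sensitive}
Let $h=1/(1-\gamma)$ and $\mathrm{loss}_\gamma(\pi)=\max_{\pi',s}(u^{\pi'}_{\gamma,s}-u^\pi_{\gamma,s})$.
\begin{enumerate}[nosep]
\item Consider a KL instance with arbitrary real data whose centers have at most $d$ nonzero entries. If $\pi$ is not Blackwell-optimal, then $\mathrm{loss}_\gamma(\pi)\ge1/\exp_{2nd+1}(h)$ for all $\gamma$ close enough to $1$.
\item For every $k\ge1$, there are a KL instance with $n=2k+7$ and $d=3$, and a policy $\pi$, such that $0<\mathrm{loss}_\gamma(\pi)\le1/\exp_k(h)$ for all $\gamma\in(0,1)$.
\end{enumerate}
\end{theorem}

\paragraph{Reduction for approximate optimality.}
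KL balls are regular, and their constant $\kappa$ is controlled by the distance from the radius to the numbers $\log(1/q(C))$. A transcendence measure bounds this distance from below. It plays the role that root separation plays in the polyhedral case.

\begin{theorem}\label{th:klrate}
Consider a KL instance with rewards in $[-1,1]$, whose nominal probabilities and radii are multiples of $1/m$ for an integer $m\ge2$. For all $\pi$ and $\gamma$,
\[\|u^\pi_\gamma-g^\pi\|_\infty\le2^{O(n\log^2m)}\,(1-\gamma)\log\frac{e}{1-\gamma}.\]
Hence $H_\epsilon\le2^{O(n\log^2m)}\epsilon^{-1}\log(2/\epsilon)$ for $\epsilon\in(0,1)$. The dependence on $\gamma$ in the first bound is attained by an instance with five states.
\end{theorem}

Thus a discount factor with $O(n\log^2m+\log(1/\epsilon))$ bits suffices, for every radius and every chain structure. Both theorems are proved in Appendix~\ref{app:kl}.

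\section{Conclusion}
For semialgebraic uncertainty, solving a discounted problem with polynomially many bits gives exact Blackwell or average optimality precisely for polytopes, and approximate average optimality precisely for regular sets. For KL balls, the gap between the exact and the approximate problem is non-elementary.

We have not proved an upper bound on $\Hb$ for KL instances. Theorem~\ref{th:sensitive} bounds the asymptotic loss, but not the point from which that bound applies. We expect a tower of linear height for bounded supports and data, and a proof seems to need quantitative algebraic independence results for exponentials.

\appendix
\section{Proof of Section~\ref{sec:exact}}\label{app:exact}
We use four standard facts. The first three are in \citet{bcr}, and the last is Theorem 14.16 of \citet{bpr}.
\begin{enumerate}[nosep,label=(S\arabic*)]
\item A semialgebraic function on $\R^d$ is $C^2$ on a dense open set with finitely many connected components.
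\item If $f_1,f_2\ge0$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $f_2^b\le Lf_1$ for some $b,L\ge1$.
\item A positive nondecreasing semialgebraic function of $\eta\in(0,1]$ is at least $c\eta^b$ for some $b,c>0$.
\item Consider a formula with one block of $k$ quantified variables and $l$ free variables, whose integer polynomials have degree at most $D\ge2$ and coefficients of at most $\beta$ bits. It is equivalent to a quantifier-free formula with degrees $D^{O(k)}$ and coefficients of $\beta D^{O(kl)}$ bits.
\end{enumerate}

\paragraph{Step 1.} We prove Theorem~\ref{th:qe}. By \eqref{eq:bellman}, $\pi$ is $\gamma$-optimal if and only if some $v\in\R^n$ satisfies
\[\bigwedge_{s,a}\big[\exists p\in\U_{sa}:\ r_{sa}+\gamma p\tr v\le v_s\big]\ \wedge\ \bigwedge_s\neg\big[\exists p\in\U_{s\pi(s)}:\ r_{s\pi(s)}+\gamma p\tr v<v_s\big].\]
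Each bracket has at most $d$ quantified and $d+2$ free variables. Apply (S4) to each bracket, and then once more to eliminate $v$. The optimality of $\pi$ is now determined by the signs of integer polynomials in $x=1-\gamma$, of degree $D^{O(nd)}$ and with coefficients of $\beta D^{O(nd)}$ bits. A nonzero integer polynomial whose coefficients have absolute sum at most $L$ has no root in $(0,1/L)$, since its lowest term dominates there. So the set of optimal policies is constant for $0<1-\gamma<1/L$, where $\log L\le\beta D^{O(nd)}$.

\paragraph{Step 2.} Let $K$ be a polytope. The lower bound $2^{\Omega(n)}$ is the case $k=0$ of Example~\ref{ex:singular}. For the upper bound we follow \citet{gcp} and \citet{ggk}, allowing algebraic vertices. The coordinates of the vertices lie in a fixed number field, and become algebraic integers after multiplication by a fixed even integer $m$.

Let $P,P'$ be kernels whose rows are vertices. By Cramer's rule, $v^{\pi,P}_{\gamma,s}-v^{\pi',P'}_{\gamma,s}$ has the sign of a polynomial in $x=1-\gamma$, namely a difference of two products of two determinants. In each row of these determinants, the coefficients have total size $O(1)$ under every embedding of the field. After multiplication by $m^{2n}$, the coefficients of the polynomial are therefore algebraic integers with all conjugates of size $2^{O(n)}$. Taking norms shows that the nonzero ones have size at least $2^{-O(n)}$. So all these signs are constant for $0<x<2^{-O(n)}$. Since worst cases are attained at vertices, $\Hb(K,n)\le2^{O(n)}$.

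\paragraph{Step 3.} From now on, $K$ is not a polytope. Suppose that the Hessian of $\sigma_K$ vanishes on the set given by (S1). The gradient then takes finitely many values $p^1,\dots,p^l$ there. They lie in $K$, because the gradient is the minimizing distribution. Thus $\sigma_K(v)=\min_iv\tr p^i$ on a dense set, hence everywhere, and $K$ is the convex hull of the $p^i$. This is a contradiction.

So the set of points near which $\sigma_K$ is $C^2$ with nonzero Hessian is nonempty and open. It is invariant under positive scaling and under adding constants, so it contains a dyadic point $z\in[0,1]^d$. By concavity, $\partial_{jj}\sigma_K(z)<0$ for some $j$. Hence there are $L,y_0>0$ such that
\[0<\Psi(y):=\sigma_K(z)-\tfrac12\sigma_K(z+ye_j)-\tfrac12\sigma_K(z-ye_j)\le Ly^2\qquad(0<y\le y_0).\]
Fix a dyadic $t$ with $0<t\le\min\{1/2,y_0,L^{-1/2}\}$.

\paragraph{Step 4.} Call a $K$-instance a {\em network} if it has one action per state, two absorbing states with rewards $0$ and $1$, no other cycles, and no other nonzero rewards. Its average reward satisfies $g(s)=\sigma_{\U_s}(g)$. If it has $N$ states, then $\gamma^Ng\le u_\gamma\le g$. With $O(1)$ coins one can add a state whose value $g$ is a fixed dyadic convex combination of existing values.

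Suppose that two states satisfy $g(a)-g(b)=x>0$, and let $c=(g(a)+g(b))/2$. Add $d$ states with values $(1-t)z_i+tc$, and let a new state $a'$ use a copy of $K$ on them. Add two states with values $(1-t)z_j+tg(a)$ and $(1-t)z_j+tg(b)$. Substituting each of them for the $j$-th successor of $a'$ defines two more states that use copies of $K$. Let $b'$ be a fair coin between these last two states. Then
\[g(a')-g(b')=(1-t)\,\Psi\!\left(\frac{tx}{2(1-t)}\right)\in(0,x^2].\]
Start from $x=1/2$ and repeat $k$ times. This gives a network with $N=O(k)$ states, two of which satisfy $0<\delta:=g(a)-g(b)\le2^{-2^k}$.

Add an initial state with two actions. The first leads to $a$ in $N+1$ steps, each with reward $-1$. The second leads to $b$ in one step with reward $0$. Only the first is average-optimal. Its normalized discounted value exceeds that of the second by at most
\[-(1-\gamma^{N+1})+\gamma^{N+1}g(a)-\gamma^{N+1}g(b)<\delta-(1-\gamma).\]
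So the second action is optimal at $1-\gamma=\delta$, and $H_0\ge2^{2^k}$. Together with Theorem~\ref{th:qe}, this proves Theorem~\ref{th:exact}.

\section{Proof of Section~\ref{sec:approx}}\label{app:approx}
We first prove Theorem~\ref{th:rate}. Fix $\pi$, and write $\U_s$ and $r_s$ for the set and the reward that it selects at $s$.

\paragraph{Step 1.} We construct the classes and the potential. Given a partition of $\X$, let $C(s)$ be the class of $s$.

\begin{lemma}\label{lem:potential}
There are a partition of $\X$ and a vector $\varphi\in[0,B]^\X$ such that:
\begin{enumerate}[nosep]
\item $p\tr\varphi-\varphi_s\ge p(\X\setminus C(s))$ for all $s$ and all $p\in\U_s$;
\item whenever a class $C$ is split into nonempty parts $C_1,C_2$, there are $s\in C_1$ and $p\in\U_s\cap\Delta(C)$ with $p(C_2)\ge\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Property 1 holds for the partition $\{\X\}$ and $\varphi=0$. Suppose that it holds for the current partition, and that property 2 fails for $C=C_1\cup C_2$. Apply regularity with $I=C_2$ and $F=\X\setminus C$. For every $s\in C_1$, alternative (a) fails, so (b) gives
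\[p(\X\setminus C_1)\le(2/\kappa)\,p(\X\setminus C)\quad\text{for all }p\in\U_s.\]
Replace $C$ by the two classes $C_1,C_2$, and $\varphi$ by $\varphi'=(4/\kappa)\varphi+\one_{C_1}$. For $s\in C_1$,
\[p\tr\varphi'-\varphi'_s\ge(4/\kappa)\,p(\X\setminus C)-p(\X\setminus C_1)\ge p(\X\setminus C_1).\]
For $s\in C_2$, the left-hand side is at least $p(\X\setminus C)+p(C_1)=p(\X\setminus C_2)$. For $s\notin C$, it is at least $p\tr\varphi-\varphi_s$. So property 1 is preserved. The process ends after at most $n-1$ splits, with $0\le\varphi\le(4/\kappa)^n$.
\end{proof}

For a transition matrix $P$ with rows $P_s\in\U_s$, let $\ell_s=P_s(\X\setminus C(s))$ and $Q=(1-\gamma)(\mathrm{Id}-\gamma P)^{-1}$. The matrix $Q$ is stochastic, $Qr$ is the normalized value under $P$, and $Q(\mathrm{Id}-P)=\lambda(\mathrm{Id}-Q)$. Property 1 reads $\ell\le P\varphi-\varphi$. Therefore
\begin{equation}\label{eq:leak}
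\sum_{j\ge0}P^j\ell\le B\qquad\text{and}\qquad Q\ell\le B\lambda .
\end{equation}
The first sum is the expected number of changes of class.

\paragraph{Step 2.} We define a candidate for $g^\pi$. Call a class $C$ {\em controllable} if $\U_s\cap\Delta(C)\ne\emptyset$ for all $s\in C$. By property 2 with $C_1=\{s\}$, every class with at least two states is controllable. Any other class is a singleton $\{s\}$, and we call $s$ {\em transient}. For such $s$, regularity with $I=\{s\}$ and $F=\X\setminus\{s\}$ gives $\ell_s\ge\kappa/2\ge1/B$.

In a controllable class, the adversary can reach any given state $t$ in expected time at most $n\kappa^{-n}\le B$ without leaving the class. Indeed, property 2 orders the class, starting from $t$, so that each state can move to an earlier one with probability at least $\kappa$.

Let $v$ be the discounted value on $C$ for the restricted sets $\U_s\cap\Delta(C)$. Iterating the Bellman inequality up to the hitting time $\tau$ of $t$ gives $v_s\le\E[\tau+\gamma^\tau v_t]\le v_t+2B$, where we use $(1-\gamma)|v_t|\le1$. Subtract $(\max v+\min v)/2$ from $v$ and let $\gamma\to1$ along a subsequence. We obtain $\rho_C\in[-1,1]$ and $w\in[-B,B]^C$ with
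\begin{equation}\label{eq:ergodic}
\rho_C+w_s=r_s+\min_{p\in\U_s\cap\Delta(C)}p\tr w\qquad(s\in C).
\end{equation}
Set $\rho_s=\rho_{C(s)}$ on controllable classes. Set $\rho_s=1$ and $w_s=0$ at transient states.

Consider the vectors $f$ with $f\le\rho$ and $f_s\le\sigma_{\U_s}(f)$ for all $s$. This family contains $-\one$ and is closed under suprema, so it has a largest element $\hat g\in[-1,1]^\X$. By maximality, $\hat g_s=\sigma_{\U_s}(\hat g)$ at transient states. Moreover, $\hat g$ is constant on each class $C$. Otherwise, property 2, with $C_1$ the maximizers of $\hat g$ in $C$, would give a state with $\sigma_{\U_s}(\hat g)<\hat g_s$. We write $\hat g_C$ for this constant.

\paragraph{Step 3.} We bound $Qr$ from below for every $P$. We claim that
\[r\ge\rho+(\mathrm{Id}-P)w-B\,\omega(\ell)-2B^2\ell .\]
On controllable classes this follows from \eqref{eq:ergodic} and Assumption~\ref{ass}(i). At transient states it follows from $2B^2\ell_s\ge2B\ge2+B$. Now multiply by $Q$. Since $P\hat g\ge\hat g$, we have $Q\rho\ge Q\hat g\ge\hat g$. Also $|Q(\mathrm{Id}-P)w|\le2B\lambda$. Jensen's inequality and \eqref{eq:leak} give $Q\,\omega(\ell)\le\omega(B\lambda)$. Hence
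\begin{equation}\label{eq:low}
u^\pi_\gamma\ge\hat g-B\,\omega(B\lambda)-3B^3\lambda .
\end{equation}

\paragraph{Step 4.} We construct one kernel $P$ for the upper bound. Call a controllable class {\em final} if $\hat g_C=\rho_C$. On final classes, use minimizers in \eqref{eq:ergodic}. At transient states, use rows that attain $\sigma_{\U_s}(\hat g)$.

Let $C$ be controllable and not final, and let $T=\X\setminus C$. Take $0<\eta'\le\min\{\eta,\rho_C-\hat g_C\}$. By maximality, $f=\hat g+\eta'\one_C$ violates some constraint, which must be $f_s\le\sigma_{\U_s}(f)$ for some $s\in C$. So some $p\in\U_s$ has $p\tr\hat g-\hat g_C<\eta'p(T)$. This forces $p(T)>0$ and $p(\cdot|T)\tr\hat g<\hat g_C+\eta$. At $s$, use the row $p'$ given by Assumption~\ref{ass}(ii). At the other states of $C$, use the rows from Step 2 that steer to $s$.

This kernel satisfies $P\hat g\le\hat g+2\eta\ell$. By \eqref{eq:leak}, $P^j\hat g\le\hat g+2B\eta$ for all $j$, so $Q\hat g\le\hat g+2B\eta$. Let $W$ be the set of states outside the final classes. Each stay in a class within $W$ has expected length at most $(B+1)/\xi(\eta)$ and ends with a change of class. By \eqref{eq:leak} and the strong Markov property, the expected total time in $W$ is at most $B(B+1)/\xi(\eta)$. Thus $Q\one_W\le\lambda B(B+1)/\xi(\eta)$. By \eqref{eq:ergodic},
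\[r\le\hat g+(\mathrm{Id}-P)w+(2+2B)\one_W .\]
Multiplying by $Q$ and using $B\ge4$ gives
\begin{equation}\label{eq:up}
u^\pi_\gamma\le\hat g+2B\eta+4B^3\lambda/\xi(\eta).
\end{equation}
Let $\gamma\to1$ and then $\eta\to0$ in \eqref{eq:low} and \eqref{eq:up}. By \eqref{eq:limit}, $\hat g=g^\pi$. This proves Theorem~\ref{th:rate}.

\begin{proof}[Proof of Theorem~\ref{th:approx}]
The lower bounds are in Example~\ref{ex:singular}, and the upper bound in part 2 follows from Theorem~\ref{th:qe}.

Let $K$ be regular. Coins and deterministic transitions are $\frac12$-regular and satisfy (i) and (ii) trivially. For copies of $K$, only the $2^d$ subsets of its coordinates matter. By (S2), condition (i) holds with $\omega(t)=(Lt)^{1/b_1}$. The conditional distributions $p(\cdot|T)$ form a bounded set, which has a finite $\eta$-net, so (ii) holds with some positive $\xi(\eta)$. The supremum of the admissible values in $(0,1]$ is a nondecreasing semialgebraic function of $\eta$. By (S3), we may take $\xi(\eta)=c\eta^{b_2}$. All these constants depend only on $K$.

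For $1-\gamma\le1/(2B)$, Theorem~\ref{th:rate} with $\eta=\lambda^{1/(b_2+1)}$ gives the stated rate, with $b=\max\{b_1,b_2+1\}$. For other $\gamma$, the rate follows from $\|u^\pi_\gamma-g^\pi\|_\infty\le2$. Once the error is at most $\epsilon/2$ for every policy, each $\gamma$-optimal policy is $\epsilon$-average-optimal.
\end{proof}

\section{Proof of Section~\ref{sec:kl}}\label{app:kl}
By \citet{wilkie}, the germs at $+\infty$ of functions of $h$ that are definable in the real exponential field, with real parameters, form an ordered field $\mathcal H$ closed under differentiation. Every germ in $\mathcal H$ has a limit in $[-\infty,\infty]$. Inequalities between germs are understood to hold for large $h$.

\begin{lemma}\label{lem:hardy}
Let $\mathcal F\subset\mathcal H$ be a field that contains $\R(h)$, is closed under differentiation, and has transcendence degree at most $k$ over $\R$. Then every positive $f\in\mathcal F$ satisfies $f\le\exp_k(h)$.
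\end{lemma}
\begin{proof}
Call $f$ {\em fast} if it exceeds every power of $h$. If $f$ is fast and $\delta>0$, then $f^{-\delta}\to0$, so the derivative of $f^{-\delta}$ has limit $0$. Hence $0<f'/f\le f^\delta$.

Set $f_0=f$, and $f_{j+1}=f_j'/f_j\in\mathcal F$ as long as $f_j$ is fast. If $f_0,\dots,f_{j-1}$ are fast, then $h,f_{j-1},\dots,f_0$ tend to infinity and each is below every positive power of the next. The ratio of two distinct monomials in them tends to $0$ or $\infty$, so they are algebraically independent. Thus $j+1\le k$. Consequently $f_j\le h^N$ for some $j\le k-1$ and some $N\ge1$. Integrating $(\log f_i)'=f_{i+1}$ for $i=j-1,\dots,0$ gives $f\le\exp_j(h^{N+2j})\le\exp_k(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sensitive}]
{\em Part 1.} Fix a policy, and regard its value function $v$ as a function of $h$. Its coordinates lie in $\mathcal H$, so their order is eventually constant. Consider a state with center $q$ and radius $\alpha$, and let $M$ be the set of minimizers of $v$ on the support of $q$. If $\log(1/q(M))\le\alpha$, the constant row $q(\cdot|M)$ is a worst case. Otherwise, as in \eqref{eq:gibbs}, the worst case is $p_i\propto q_ie^{-\theta v_i}$, where $\theta>0$ is the unique solution of $\KL(p\|q)=\alpha$. Both $\theta$ and $p$ are definable.

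Let $P$ be the matrix of these rows. Let $\mathcal F$ be generated over $\R(h)$ by the entries of $P$ and the multipliers $\theta$. Since rows sum to $1$, $nd$ generators suffice. The field contains the coordinates of $v=(\mathrm{Id}-\gamma P)^{-1}r$.

We check that $\mathcal F$ is closed under differentiation. For a row of the second kind, differentiating $\sum_ip_i=1$ and $\KL(p\|q)=\alpha$ gives $\sum_ip_i'v_i=0$. Hence $P'v=0$, and $v'=\gamma'(\mathrm{Id}-\gamma P)^{-1}Pv$ has entries in $\mathcal F$. Next,
\[p_i'=-p_i\Big((\theta v_i)'-\sum_jp_j(\theta v_j)'\Big).\]
Substituting in $\sum_ip_i'v_i=0$ gives $\theta'\,\mathrm{Var}_p(v)+\theta\,\mathrm{Cov}_p(v,v')=0$. The variance is positive because $q(M)<1$. So $\theta'\in\mathcal F$, and then $p_i'\in\mathcal F$.

Let $\pi^\star$ be Blackwell-optimal. Since $\pi$ is not, the germ $u^{\pi^\star}_{\gamma,s}-u^\pi_{\gamma,s}$ is positive for some $s$. The fields of $\pi$ and $\pi^\star$ together generate a field that is closed under differentiation and has transcendence degree at most $2nd+1$. Apply Lemma~\ref{lem:hardy} to the inverse of this germ.

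{\em Part 2.} In Example~\ref{ex:tower}, set the rewards at $o$ and $a_k$ to $0$. Insert a state with reward $0$ between $a_0$ and $o$, and a state with reward $-1$ between $b_0$ and $o$. Put $x_j=v(b_j)-v(a_j)$ for all $j\le k$. Now $x_0=1-\gamma=1/h$. The values at $o$, $a_j$ and $b_j$ are still nonnegative, and $v(t_1)-v(b_0)\ge R$. The same induction gives $0<x_k\le1/\exp_k(h)$. For $v=v^{\pi_2}_\gamma$, condition \eqref{eq:bellman} fails only at $o$, and by exactly $\gamma x_k$. Since the Bellman operator is a $\gamma$-contraction, $0<\mathrm{loss}_\gamma(\pi_2)\le\gamma x_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:klrate}]
We use the following case of the main theorem of \citet{nw}. If $x\ne0$ and $y>0$ are rationals with numerators and denominators at most $M\ge2$ in absolute value, then $|x-\log y|\ge\exp(-O(\log^2M))$. Radii above $2m$ are at distance at least $1$ from $[0,\log m]$. So there is $\mu\in(0,1]$, with $\log(1/\mu)=O(\log^2m)$, such that every ball $\U$ of the instance satisfies
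\begin{equation}\label{eq:margin}
|\alpha-\log(1/q(C))|\ge\mu\quad\text{whenever }q(C)>0.
\end{equation}
The minimum of $\KL(\cdot\|q)$ on $\Delta(C)$ is $\log(1/q(C))$, attained at $q(\cdot|C)$.

Let $p\in\U$, $T=\X\setminus C$ and $t=p(T)<1$. Writing $\mathrm{Ent}$ for the binary entropy,
\[\KL(p\|q)=(1-t)\KL(p(\cdot|C)\|q)+t\,\KL(p(\cdot|T)\|q)-\mathrm{Ent}(t).\]
Since $\mathrm{Ent}(t)\le t\log(e/t)$ and $\KL(p(\cdot|C)\|q)\le\log m$, we get
\begin{equation}\label{eq:psi}
\KL(p(\cdot|C)\|q)\le\alpha+\psi(t),\qquad\psi(t)=t\log(em/t).
\end{equation}
On $[0,1]$ the function $\psi$ is concave and increasing, and $t\le\psi(t)\le2\sqrt{mt}$. We now verify Assumption~\ref{ass}.

{\em Regularity.} Let $I,F$ be disjoint and $C=\X\setminus F$. If $q(I)=0$, then (b) holds. If $q(I)>0$ and $\log(1/q(C))\le\alpha$, then $q(\cdot|C)\in\U$ gives mass at least $1/m$ to $I$. In the remaining case, \eqref{eq:margin} and \eqref{eq:psi} give $\psi(p(F))\ge\mu$ for all $p\in\U$. So $\U$ is $\kappa$-regular with $\kappa=\mu^2/(4m)$.

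{\em Condition (i).} If $\U$ meets $\Delta(C)$, then $\KL(q(\cdot|C)\|q)\le\alpha-\mu$. Let $\nu=\min\{1,\psi(t)/\mu\}$. By convexity and \eqref{eq:psi}, the point $(1-\nu)p(\cdot|C)+\nu q(\cdot|C)$ lies in $\U$. Its distance from $p$ is at most $2t+2\nu$. So we may take $\omega=4\psi/\mu$, which also covers $t=1$.

{\em Condition (ii).} If $\U$ meets $\Delta(C)$, it contains $p^i=q(\cdot|C\cup\{i\})$ for each $i\in T$ with $q_i>0$, and $p^i(T)=p^i_i\ge1/m$. The mixture of the $p^i$ with weights proportional to $p_i/p^i_i$ has the same conditional distribution on $T$ as $p$. So we may take $\xi\equiv1/m$.

Apply Theorem~\ref{th:rate} and let $\eta\to0$. Since $B=(16m/\mu^2)^n=2^{O(n\log^2m)}$, this gives the stated rate for $1-\gamma\le1/(2B)$. For other $\gamma$ it is trivial. The bound on $H_\epsilon$ follows, and the next example proves sharpness.
\end{proof}

\begin{example}\label{ex:log}
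\normalfont
Let $K$ be the ball of radius $1$ around the uniform distribution in $\Delta_3$, that is, the distributions with entropy at least $\log3-1$. Take states $a_0,a_1,b_0,b_1,z$ with one action each and rewards $0,1,0,1,1$. Both $a_i$ use a copy of $K$ on $(a_0,a_1,b_0)$, both $b_i$ use a copy on $(b_0,b_1,z)$, and $z$ is absorbing.

Let $\rho\in(0,1/2)$ solve $\mathrm{Ent}(\rho)=\log3-1$. Under any kernel, a recurrent class is either $\{z\}$ or lies in one of the two pairs, with rows $(1-x,x,0)$ where $x\ge\rho$. Hence $g\ge\rho$.

Let $t=1-\gamma$ and $x=\rho-ct\log(1/t)$, where $0<c<1/\mathrm{Ent}'(\rho)$. Use the row $(1-\rho,\rho,0)$ at both $b_i$, and the row $((1-t)(1-x),(1-t)x,t)$ at both $a_i$. The latter has entropy $\mathrm{Ent}(t)+(1-t)\mathrm{Ent}(x)$, so it lies in $K$ for small $t$. Starting from $a_0$, the expected reward at time $j$ is at most $\rho-(1-t)^j(\rho-x)$. Summing over $j$ gives
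\[g(a_0)-u_\gamma(a_0)\ge\frac{\rho-x}{2-t}\ge\frac c2\,(1-\gamma)\log\frac1{1-\gamma}.\]
In particular, $v_\gamma-g/(1-\gamma)$ is unbounded as $\gamma\to1$.
\end{example}

\end{document}
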